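# On the Value of Local Updates when Clients Share a Labeling Process

Claude

*Autonomous unpublished manuscript*

## Abstract

A leading explanation for the success of Federated Averaging (FedAvg) is that clients have different inputs but label them in the same way. For linear regression this makes the average drift at optimum vanish, and with enough local steps one round of communication suffices at any condition number $\kappa$. We determine what the same hypothesis is worth in generalized linear models. For well-specified logistic regression, every averaging method with coordinate-free clients can need $\Omega(\sqrt\kappa)$ rounds, even with unlimited local computation. We then identify a quantity $\nu$, the *amplified nonlinearity*, that interpolates between these two cases. The optimal number of rounds needed to halve the error is $\Theta(1+\sqrt{\min\{\nu,\kappa\}})$. The optimal method alternates accelerated server steps with a local update whose average drift is exactly zero. For logistic and softmax regression with bounded signal per client, it reaches error $\epsilon$ in $O(\kappa^{1/4}+\log\log(1/\epsilon))$ rounds, with no similarity between the clients' inputs.

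## 1 Introduction

In federated learning, many clients train one model while a server sees only averages of their messages. FedAvg [1] saves communication by letting each client take many gradient steps between two averages. Worst-case theory says that this cannot improve on the $\sqrt\kappa$ rounds of accelerated gradient descent [2]. In practice, local steps often help a great deal.

Wang, Das, Joshi, Kale, Xu and Zhang [3] proposed a reason. They showed that heterogeneity affects FedAvg through the *average drift at optimum* $\rho$, the mean displacement of the local models when they start at the solution. They argued that $\rho$ should be small when the clients share the conditional law $p(y\mid x)$. They proved this for linear regression with many clients, each holding a finite noisy dataset. Their real-data experiments, however, are classification tasks. This leaves a basic question: *how much communication does a shared labeling process save when the model is not linear?*

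**Contributions.** We answer this question for generalized linear models, in the many-client regime of [3].

In Section 3 we show that the saving can disappear entirely. There are logistic regression problems with independent labels, bounded logits and a full-rank design on every client that require $\Omega(\sqrt\kappa)$ rounds. Linear regression on the same designs takes one round. The bound allows unlimited local computation and client memory, so drift correction does not evade it.

In Section 4 we introduce a local update with zero average drift. Its error is quadratic in the current prediction error, and this leads to the measure $\nu$. In Section 5 we prove matching upper and lower bounds in terms of $\nu$. The linear result of [3] is the endpoint $\nu=0$. Local computation improves the order of the round complexity exactly when $\nu\ll\kappa$.

The lower bounds concern methods whose server sees averages and whose clients do not use a preferred coordinate system (Definition 1). They are worst-case statements and do not contradict the small drift measured in [3].

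## 2 Preliminaries and Related Work

**Problem Formulation.** Client $c$ holds a design $X_c\in\mathbb R^{n\times d}$ and labels $y_c\in\mathbb R^n$. Its objective is
$$F_c(w)=\psi(X_cw)-\langle y_c,X_cw\rangle,$$
where $\psi$ is a known convex function. We write $\mathbb E_c$ for the average over the population of clients and $F=\mathbb E_cF_c$. As in Theorem 1 of [3], the population is the limit of many clients with finite datasets. Finitely many sampled clients are treated in Section 5.2. All methods start at $0$.

**Assumption 1 (Shared Labeling).** There are a vector $w^*$ with $\|w^*\|\le D$ and a kernel $p$, common to all clients, such that $y_c\mid X_c\sim p(\cdot\mid X_cw^*)$. The noise $\xi_c=y_c-\nabla\psi(X_cw^*)$ has mean zero given $X_c$ and a finite second moment.

**Assumption 2 (Link).** $\alpha I\preceq\nabla^2\psi\preceq I$, and $\nabla^2\psi$ is $Q$-Lipschitz in operator norm.

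**Assumption 3 (Inputs).** $\mu I\preceq X_c^\top X_c\preceq LI$ for every client. We put $\kappa=L/\mu$.

Then $w^*$ minimizes $F$. Nothing else relates the designs of different clients, and the noise may be arbitrarily large. Throughout, $\alpha\in(0,1/3]$ is fixed, and $O(\cdot)$ may hide a dependence on it. We call $B=\sqrt L\,D$ the *signal per client*, since it bounds $\|X_cw^*\|$.

Least squares has $Q=0$. Logistic and softmax regression are covered when each example's true logit vector, taken relative to a reference class, has norm at most some $\Lambda>0$. To see this, add $\frac12\zeta(\|z\|)$ to each example's log-partition function, where $\zeta=0$ on $[0,\Lambda]$ and $\zeta''(r)=\min\{(r-\Lambda)_+,1\}$. This does not change the mean labels. Since $\nabla^2\psi$ is block diagonal, $\alpha$ and $Q$ depend only on $\Lambda$ and the number of classes.

**Update Rules.** We allow the following methods.

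**Definition 1 (Averaging Method).** Let $V_0=\{0\}$. In round $t+1$, each client sends finitely many scalars and finitely many vectors $X_c^\top f$. The scalars and the coefficients $f\in\mathbb R^n$ are integrable functions of
$$X_cX_c^\top,\qquad y_c,\qquad (X_cq)_{q\in V_t},$$
and of independent randomness. The server may choose these functions in any way from the history. It receives the population averages, and $V_{t+1}$ is the span of $V_t$ and the averaged vectors. The output after $T$ rounds lies in $V_T$.

A local iterate $w+X_c^\top f$ has predictions $X_cw+X_cX_c^\top f$. The definition therefore permits any number of local gradient, proximal or Newton steps. It also permits client state, because a client can recompute its past. It includes FedAvg with server momentum, SCAFFOLD [4], ProxSkip [5], DANE [6] and GIANT [7].

If $H$ local gradient steps of size $\eta$ take $w^*$ to $w_c^{(H)}$, the average drift at optimum of [3] is $\rho=\|\mathbb E_c[w^*-w_c^{(H)}]\|/(\eta H)$.

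**Theoretical Analysis of Local Updates.** Without similarity between clients, accelerated gradient descent and ProxSkip use $O(\sqrt\kappa\log(1/\epsilon))$ rounds. The improvements in [6, 7, 8] rely on similar client Hessians. The analysis of [3] gives $O((1+\kappa/H)\log(1/\epsilon))$ rounds down to an error of order $\rho/\mu$. Mangold et al. [9] expand the bias of FedAvg and cancel its leading term. Averaged local Newton steps appear in [7, 10], and Bullins et al. [11] run local steps on quadratic models for homogeneous clients. Our local update is of this known type. What is new in the upper bound is its error estimate under shared labels and its combination with acceleration.

Arjevani and Shamir [2] proved lower bounds by splitting Nesterov's chain [12] between machines. Woodworth et al. [13] treat homogeneous clients with a limited number of stochastic gradient queries. Patel et al. [14] show that zero drift does not help on general convex problems, and Novoselov et al. [15] study interpolation with limited queries per round. These results do not cover our setting, where local work is unlimited and every quadratic instance is solved in one round.

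We use the chain idea of [2, 12]. We also use the fact that finitely many label values cannot identify a mixing distribution, which is familiar from binary panel data [16].

## 3 Mismatch Between Shared Labeling and the Benefit of Local Updates

### 3.1 Overview of the Argument for Linear Regression

For least squares, the local minimizer is $w^*+(X_c^\top X_c)^{-1}X_c^\top\xi_c$. It may be very far from $w^*$, but it is unbiased. One average therefore returns $w^*$. This is Theorem 1 of [3] with $H\to\infty$.

The client achieves this by amplifying the directions in which its design is weak. That is safe because the mean label is linear in $w^*$. With a nonlinear link, an error in a strong direction can imitate a signal in a weak direction. A client with only a few noisy labels may be unable to tell them apart, even on average.

### 3.2 Motivating Example: Identical Labeling but No Gain

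Let $m=3$ for binary logistic regression. Let $m=2$ for three-class softmax regression with class-specific feature vectors. In both cases the labels are drawn independently from the model.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $T\ge1$ be an integer, and suppose that $0<B\le T^{3/2}$ and
$$\kappa\ge C\,T^{3m-1}/B^{2m-2}.$$
Then there is a finite weighted population satisfying Assumptions 1 and 3, with all true logits in $[-1,1]$, on which every $T$-round averaging method has $\|\hat w-w^*\|\ge D/\sqrt2$.

All proofs are in the Appendix. With $B=T^{3/2}$, logistic regression needs $\Omega(\sqrt\kappa)$ rounds. Accelerated gradient descent halves the error in $O(\sqrt\kappa)$ rounds without local steps, so this is tight. Even with $B=1$, logistic regression needs $\Omega(\kappa^{1/8})$ rounds and softmax regression needs $\Omega(\kappa^{1/5})$.

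## 4 Proposed Measure of Difficulty

Under Assumption 1, drift arises because label noise moves the local iterate, which changes the curvature that later acts on the same noise. Freezing the curvature removes this dependence. Put $A_c(w)=X_c^\top\nabla^2\psi(X_cw)X_c$, which does not depend on $y_c$. Let each client minimize its own quadratic model at $w$, and average the results:
$$\mathcal N(w)=w-\mathbb E_c\big[A_c(w)^{-1}\nabla F_c(w)\big].\tag{1}$$
We call this a *frozen round*.

**Lemma 1.** Under Assumptions 1–3, for every $w$,
$$\|\mathcal N(w)-w^*\|\le\frac{Q}{2\alpha\sqrt\mu}\;\mathbb E_c\|X_c(w-w^*)\|^2.$$
In particular $\mathcal N(w^*)=w^*$, so the average drift at optimum is zero.

At distance $D$ from $w^*$, the right side is at most $\nu D/(2\alpha)$, where
$$\text{amplified nonlinearity:}\qquad \nu\triangleq\frac{QLD}{\sqrt\mu}=QB\sqrt\kappa.$$
The factor $QB$ measures how much the link bends over the range of predictions. The factor $\sqrt\kappa$ is the amplification from strong to weak directions. Three cases are useful.

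(1) For linear regression, $\nu=0$.

(2) For logistic or softmax regression with $B=O(1)$, we have $\nu=O(\sqrt\kappa)$.

(3) For logistic regression with $n$ examples of norm at most one and $D\le1$, we have $\nu=O(\sqrt{n\kappa})$. This is much smaller than $\kappa$ when $n\ll\kappa$.

When $\nu$ is large, a frozen round alone may increase the error. But Lemma 1 only asks for a small *prediction* error. Accelerated gradient descent provides that long before it has reduced the distance to $w^*$. We therefore alternate the two.

**Definition 2 (Stage).** Given $w$ and a radius $R\ge\|w-w^*\|$, let $\nu_R=\nu R/D$. Run $K=\max\{1,\lceil4\sqrt{\nu_R}/\alpha\rceil\}$ rounds of accelerated projected gradient descent on $F$, over the ball of radius $R$ about $w$. Call the result $\tilde w$. Return $\mathcal N(\tilde w)$ and the radius $R/2$.

## 5 Convergence Analysis

### 5.1 Main Results

**Theorem 2 (Upper Bound).** Under Assumptions 1–3, an averaging method reaches error $D/2$ in $O(1+\sqrt{\min\{\nu,\kappa\}})$ rounds. For $\epsilon\le D/4$, it reaches error $\epsilon$ in
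$$O\Big(\sqrt{\min\{\nu,\kappa\}}\,\big(1+\log_+(\nu/\kappa)\big)+\log\log(D/\epsilon)\Big)$$
rounds. In each round a client receives one vector and sends one vector, and it keeps no state.

**Theorem 3 (Lower Bound).** There is an absolute constant $c_0>0$ with the following property. For all $L,\mu,Q,D$ and every integer $1\le T\le c_0\sqrt{\min\{\nu,\kappa\}}$, there are a link and a finite weighted population satisfying Assumptions 1–3, with $n=d=400T$, on which every $T$-round averaging method has $\|\hat w-w^*\|\ge D/\sqrt2$.

At least one round is always needed, so the two theorems give the following.

**Corollary 1 (Optimal Round Complexity).** Under Assumptions 1–3, the worst-case number of rounds that averaging methods need to reach error $D/2$ is
$$\Theta\Big(1+\min\Big\{\sqrt\kappa,\ \sqrt{QB}\;\kappa^{1/4}\Big\}\Big).$$
If $\nu\le\kappa$, the same holds for every error $\epsilon\le D/4$, up to an additive $O(\log\log(D/\epsilon))$.

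**The Effects of Nonlinearity.** When $QB$ is of constant order, the optimal number of rounds is of order $\kappa^{1/4}$. Methods that use only gradients of $F$ need order $\sqrt\kappa$, already for quadratics [12]. Local computation thus gives a second square-root speedup on top of acceleration, and no more. In case (3) of Section 4 the bound is $O((n\kappa)^{1/4}+\log\log(1/\epsilon))$. Table 1 compares these rates with earlier ones.

| Method | Rounds to reach error $\epsilon$ | Condition |
|---|---|---|
| Accelerated GD [12], ProxSkip [5] | $O(\sqrt\kappa\log(D/\epsilon))$ | none |
| FedAvg [3] | $O((1+\kappa/H)\log(D/\epsilon))$ | $\rho\lesssim\mu\epsilon$, shown for $Q=0$ |
| Theorem 2 | $O(\sqrt\nu+\log\log(D/\epsilon))$ | $\nu\le\kappa$ |
| Any averaging method (Theorem 3) | $\Omega(\sqrt{\min\{\nu,\kappa\}})$ | $\epsilon\le D/2$ |

*Table 1: Communication rounds under Assumptions 1–3.*

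**The Effects on Average Drift.** If FedAvg had small drift on the hard population, it would beat Theorem 3. Its drift must therefore be large enough to make the error bound $O(\rho/\mu)$ uninformative.

**Corollary 2 (Drift of FedAvg).** On the instance of Theorem 3, if $\eta\le1/L$ and $1/T\le\eta H\alpha\mu\le1$, then $\rho\ge\alpha\mu D/6$.

### 5.2 Extensions

The following statements are proved in Appendix G.

(1) *Finitely Many Clients.* Draw $M$ clients independently and reuse their data in every round. Suppose $\mathbb E\|\xi_c\|^2\le\sigma^2$. There is a constant $C_\alpha$ such that, if
$$M\ge\frac{C_\alpha\sigma^2}{\delta^2}\max\Big\{Q^2\kappa dS^2,\ \frac{4^S}{\mu D^2}\Big\},$$
then $S$ stages reach error $2^{-S}D$ with probability at least $1-\delta$. They use $O(\sqrt\nu+S)$ rounds. For large $M$ and fixed $\delta$, the attainable error is $O(\sigma/\sqrt{\mu M})$, as in linear regression.

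(2) *Finitely Many Local Steps and Small Datasets.* Replace the exact local solve by $H$ gradient steps of size $1/L$ on the quadratic model. Drop the lower bound in Assumption 3, so that $n<d$ is allowed. Assume instead that $\|\mathbb E_c(I-A_c(w)/L)^H\|\le1-\lambda$ for all $w$, with $\lambda>0$. This is the matrix that governs the linear case in [3]. Then error $\epsilon\le D/2$ is reached in
$$O\big(\lambda^{-3/2}\sqrt{QB}\,H^{1/4}+\lambda^{-1}\log(D/\epsilon)\big)$$
rounds. Under Assumption 3, taking $H=\lceil\kappa/\alpha\rceil$ gives $O(\sqrt\nu+\log(D/\epsilon))$.

(3) *Arbitrary Server Optimizers.* Theorems 1 and 3 extend to deterministic servers that broadcast any $K$ vectors per round and output any vector, with no span restriction. The dimension grows by at most $KT+2$, and the population is no longer finite. This covers coordinate-wise adaptive server optimizers.

## 6 Concluding Remarks

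A shared labeling process makes local updates arbitrarily effective in linear regression, and it can give them no advantage in logistic regression. Over the class of generalized linear models, the amplified nonlinearity determines their worst-case value up to constants.

Two questions remain open. Theorem 3 uses a constructed link, and for the standard links at $B=1$ we have not found the exact exponent of $\kappa$. It lies in $[1/5,1/4]$ for softmax regression and in $[1/8,1/4]$ for logistic regression. We also do not know whether the lower bounds hold for clients that use coordinates freely.

## Appendix A. Details of the Hard Population

Both lower bounds use the same random client. Its strong directions cancel on average along a chain. Its weak directions are hidden by the labels.

### A.1 Construction

Let $N\ge4T$ and $n=d=2N$. Split the coordinates into layers $0,\dots,N$. The two end layers have one coordinate each, and the others have two. Let every coordinate of $w^*$ equal $D/\sqrt{2N}$, and put $h=D/\sqrt N$.

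For each inner layer $j$, an independent fair coin names one of its two standard basis vectors $l_j$ and the other $r_j$. The basis vectors of the end layers are $r_0$ and $l_N$. *Block* $j\in\{1,\dots,N\}$ is the plane with orthonormal basis
$$e_j^\pm=(r_{j-1}\pm l_j)/\sqrt2 .$$
The blocks are orthogonal and span $\mathbb R^d$. Moreover $\langle e_j^-,w^*\rangle=0$ and $\langle e_j^+,w^*\rangle=h$.

The client has $N$ *slots*, each consisting of two rows of its design. Independently of the coins, draw the following.

- Angles $\theta_i\in(-\pi/2,\pi/2)$ with $|\tan\theta_i|\le1/N$, and signs $\beta_i$. Their joint law has finite support and will be chosen later.
- A uniform permutation $J$ of $\{1,\dots,N\}$, independent of $(\theta,\beta)$.
- Signs $\chi_i$ that are independent given $(\theta,\beta,J)$, with means $k_{J_i}\tan\theta_i$, where $k_j=N+1-2j$. These means lie in $[-1,1]$.

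Define an orthonormal basis of block $J_i$ by
$$u_i=\chi_i\cos\theta_i\,e^-_{J_i}+\sin\theta_i\,e^+_{J_i},\qquad v_i=\beta_i\big(-\chi_i\sin\theta_i\,e^-_{J_i}+\cos\theta_i\,e^+_{J_i}\big).$$
For a fixed orthogonal $2\times2$ matrix $\Gamma$, the rows of slot $i$ are
$$\Gamma\begin{pmatrix}\sqrt L\,u_i^\top\\ \sqrt\mu\,v_i^\top\end{pmatrix}.$$
Thus $X^\top X$ has eigenvalues $L$ and $\mu$, and $XX^\top$ is deterministic. The true logits of slot $i$ are
$$\Gamma\begin{pmatrix}a_i\\ b_i\end{pmatrix},\qquad a_i=\frac{B\sin\theta_i}{\sqrt N},\qquad b_i=\frac{B\beta_i\cos\theta_i}{\sqrt{N\kappa}}.\tag{2}$$
They depend only on $(\theta,\beta)$. Hence, given $(\theta,\beta)$, the labels $y$ are independent of the coins, $J$ and $\chi$.

### A.2 One Layer per Round

**Lemma 2.** Suppose that for every set $\mathcal S$ of at most $2T-2$ slots and every $i\notin\mathcal S$,
$$\mathbb E\Big[\frac{\beta_i}{\cos\theta_i}\,\Big|\,y,\ (\theta_s,\beta_s)_{s\in\mathcal S}\Big]=0.\tag{3}$$
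Then every $T$-round averaging method has error at least $D/\sqrt2$.

*Proof.* Let $W_t$ be the span of the layers $j<t$ and $j>N-t$. We show by induction that $V_t\subseteq W_t$ for $t\le T$. This holds for $t=0$. Assume it for some $t<T$. Let $\Pi$ be the projection onto $W_{t+1}^\perp$, which consists of layers $t+1,\dots,N-t-1$.

Call the blocks $t+1,\dots,N-t$ *hidden*. They are orthogonal to $W_t$. The other $2t$ blocks lie in $W_{t+1}$. Let $\mathcal S$ be the set of slots that hold these other blocks. Let $\mathcal F$ be the $\sigma$-field generated by

- the labels $y$ and the method's own randomness,
- the coins of the layers in $W_{t+1}$,
- the set $\mathcal S$ and the variables $(J_s,\theta_s,\beta_s,\chi_s)_{s\in\mathcal S}$.

The restriction of $X$ to $W_t$ is $\mathcal F$-measurable. So is every coefficient vector $f$ used in round $t+1$. It therefore suffices to prove
$$\mathbb E[\Pi u_i\mid\mathcal F]=\mathbb E[\Pi v_i\mid\mathcal F]=0\quad\text{for all }i.$$
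This is immediate for $i\in\mathcal S$.

Let $i\notin\mathcal S$, and condition on $\mathcal F$ and on all of $(\theta,\beta)$. Then $J_i$ is uniform on the $N-2t$ hidden blocks. The remaining coins are fair and independent of $(J_i,\chi_i)$, and $\chi_i$ has its prescribed mean given $J_i$. Let $\bar e_j$ be the average of the basis vectors of layer $j$. We obtain
$$\mathbb E[\Pi u_i\mid\mathcal F,\theta,\beta]=\frac{\sin\theta_i}{\sqrt2(N-2t)}\sum_{j=t+1}^{N-t}\Pi\big[k_j(\bar e_{j-1}-\bar e_j)+\bar e_{j-1}+\bar e_j\big].$$
Each layer $j$ that survives $\Pi$ meets the two hidden blocks $j$ and $j+1$. Its coefficient in the sum is $k_{j+1}-k_j+2=0$. So this conditional mean vanishes.

For $v_i$, the corresponding coefficient is
$$\beta_i\big[-(k_{j+1}-k_j)\tan\theta_i\sin\theta_i+2\cos\theta_i\big]=\frac{2\beta_i}{\cos\theta_i}.$$
Hence
$$\mathbb E[\Pi v_i\mid\mathcal F,\theta,\beta]=\frac{\beta_i}{\cos\theta_i}\cdot\frac{\sqrt2}{N-2t}\sum_{j=t+1}^{N-t-1}\bar e_j .$$
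The permutation and the coins are independent of $(\theta,\beta,y)$. Each $\chi_s$ is generated from $(J_s,\theta_s)$ and independent randomness. Thus $\mathbb E[\beta_i/\cos\theta_i\mid\mathcal F]$ equals the conditional mean in (3), which is zero. This completes the induction.

The space $W_T$ contains $4T-2\le N$ of the $2N$ coordinates. Every vector in it is at distance at least $D/\sqrt2$ from $w^*$. ∎

## Appendix B. Proof of Theorem 1

Take $N=4T$. Let $\Gamma$ have columns $\gamma=(1,2)/\sqrt5$ and $\gamma^\perp=(2,-1)/\sqrt5$.

For logistic regression, a slot with logits $(z_1,z_2)$ is two examples. We encode their labels as $y_1+2y_2\in\{0,1,2,3\}$. For softmax regression, a slot is one example with logits $(0,z_1,z_2)$ and a label in $\{0,1,2\}$. In both cases, let $\pi(z)\in\mathbb R^{m+1}$ be the law of the slot's label. The map $\pi$ is Lipschitz with an absolute constant, and
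$$\pi(a\gamma)=\frac{(1,x,\dots,x^m)}{1+x+\dots+x^m},\qquad x=e^{a/\sqrt5}.$$

For $l=0,\dots,m$, let $\vartheta_l=\arcsin(l/(2mN))$. Then $\tan\vartheta_l\le1/N$. By (2), the corresponding strong logit is $ls$, where $s=B/(2mN^{3/2})$. Note that $ms\le1/16$. Define square matrices $P_0,P_+,P_-$ whose columns, indexed by $l$, are
$$\pi(ls\gamma)\qquad\text{and}\qquad\pi\Big(ls\gamma\pm\frac{B\cos\vartheta_l}{\sqrt{N\kappa}}\gamma^\perp\Big).$$

The matrix $P_0$ is a Vandermonde matrix whose columns are rescaled by factors bounded above and below. Its nodes lie in $[1,2]$ and are at least $s/\sqrt5$ apart. Lagrange interpolation gives $\|P_0^{-1}\|_\infty\le C_1s^{-m}$. Consequently
$$\|P_0^{-1}(P_\pm-P_0)\|_\infty\le C_2\,s^{-m}\frac{B}{\sqrt{N\kappa}}\le C_3\Big(\frac{T^{3m-1}}{B^{2m-2}\kappa}\Big)^{1/2}\le\frac13,$$
provided that $C$ is large enough. Taking $C_2\ge1$, this also gives $B/\sqrt{N\kappa}\le1/3$. So every logit pair has norm at most one.

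By the Neumann series, $\|P_\pm^{-1}P_0-I\|_\infty\le1/2$. The vectors $\omega_\pm=P_\pm^{-1}P_0\mathbf 1$ therefore have positive entries, and $P_+\omega_+=P_-\omega_-$. Draw the pairs $(\theta_i,\beta_i)$ independently, with
$$\Pr(\theta_i=\vartheta_l,\ \beta_i=\pm1)\ \propto\ \omega_{\pm,l}\cos\vartheta_l .$$
For each label value $k$,
$$\mathbb E\Big[\frac{\beta_i}{\cos\theta_i}\,\mathbf 1\{\text{slot }i\text{ has label }k\}\Big]\ \propto\ (P_+\omega_+-P_-\omega_-)_k=0.$$
The triples (angle, sign, label) are independent across slots, so (3) holds. Lemma 2 finishes the proof. ∎

## Appendix C. Proof of Lemma 1

Since $A_c(w)\succeq\alpha X_c^\top X_c\succeq\alpha\mu I$,
$$\|A_c(w)^{-1}X_c^\top\|\le\frac1{\alpha\sqrt\mu},\qquad\|X_cA_c(w)^{-1}X_c^\top\|\le\frac1\alpha.\tag{4}$$
A Taylor expansion of $\nabla\psi$ at $X_cw$ gives
$$\nabla F_c(w)=A_c(w)(w-w^*)+X_c^\top r_c-X_c^\top\xi_c,\qquad\|r_c\|\le\frac Q2\|X_c(w-w^*)\|^2.\tag{5}$$
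Put $Z(w)=\mathbb E_c[A_c(w)^{-1}X_c^\top\xi_c]$. Substituting (5) into (1) and using (4), we get
$$\|\mathcal N(w)-w^*\|\le\frac Q{2\alpha\sqrt\mu}\,\mathbb E_c\|X_c(w-w^*)\|^2+\|Z(w)\|.\tag{6}$$
The matrix $A_c(w)$ does not depend on the labels, so $Z(w)=0$ by Assumption 1. ∎

## Appendix D. Proof of Theorem 2

### D.1 Preliminaries

We use the standard guarantee for accelerated projected gradient descent [17]. Let $F$ be convex and $L$-smooth, and let $w$ lie in a closed convex set $\mathcal K$. After $K$ gradient evaluations, the method returns $\tilde w\in\mathcal K$ with
$$F(\tilde w)-F(w')\le2L\|w-w'\|^2/K^2\qquad\text{for every }w'\in\mathcal K.$$
If $w'$ minimizes $F$ on $\mathcal K$, then also $\|\tilde w-w'\|\le\|w-w'\|$. This is because the method's potential bounds the distance from each auxiliary iterate to $w'$, and $\tilde w$ is a convex combination of those iterates.

Let $\mathcal K$ be the ball of radius $R\ge\|w-w^*\|$ about $w$. Assumption 2 gives
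$$F(\tilde w)-F(w^*)\ge\langle\nabla F(w^*),\tilde w-w^*\rangle+\frac\alpha2\,\mathbb E_c\|X_c(\tilde w-w^*)\|^2.$$
Since $\|\tilde w-w^*\|\le2R$,
$$\mathbb E_c\|X_c(\tilde w-w^*)\|^2\le\frac4\alpha\Big(\frac{LR^2}{K^2}+R\,\|\nabla F(w^*)\|\Big).\tag{7}$$
For the population, $\nabla F(w^*)=0$.

These steps conform to Definition 1. Projection onto the ball stays in the span of the current vectors. The frozen message is a limit of local gradient steps on a quadratic whose curvature is determined by $X_cw$.

### D.2 Main Proof

We use three ways of shrinking a valid radius $R$.

(i) Take $K=\lceil4\sqrt{\kappa/\alpha}\rceil$. Then (7) and Assumption 3 give $\|\tilde w-w^*\|\le R/2$.

(ii) Run one stage. Lemma 1 and (7) give
$$\|\mathcal N(\tilde w)-w^*\|\le\frac{2\nu_R}{\alpha^2K^2}\,R\le\frac R8 .$$

(iii) Suppose $\nu_R\le\alpha$, and repeat frozen rounds $w_{t+1}=\mathcal N(w_t)$. Put $x_t=QL\|w_t-w^*\|/(2\alpha\sqrt\mu)$, so that $x_0\le1/2$. Lemma 1 gives $\|w_{t+1}-w^*\|\le x_t\|w_t-w^*\|$ and $x_{t+1}\le x_t^2$. Hence $\|w_t-w^*\|\le2^{1-2^t}R$.

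The cheaper of (i) and (ii), at $R=D$, proves the first claim.

For the second claim, apply (i) until $\nu_R\le\kappa$. This takes $\lceil\log_2(\nu/\kappa)\rceil$ applications if $\nu>\kappa$, and none otherwise. Then apply (ii) while $\nu_R>\alpha$. Each such stage costs at most $6\sqrt{\nu_R}/\alpha$ rounds and halves $\nu_R$. These stages therefore cost $O(\sqrt{\min\{\nu,\kappa\}})$ in total. Finish with $O(\log\log(D/\epsilon))$ rounds of (iii). ∎

## Appendix E. Proof of Theorem 3

We build a link that erases the weak logits at every logit vector that occurs. To keep the link smooth, these vectors must be far apart. An error-correcting code arranges this. Take $N=200T$ and $\Gamma=I$.

### E.1 Preliminaries

**Lemma 3.** There is a set $\mathcal C\subseteq\{\pm1\}^N\times\{\pm1\}^N$ with two properties. Distinct elements differ in at least $N/8$ of their first $N$ coordinates. Under the uniform law on $\mathcal C$, any $N/50$ coordinates are independent fair signs.

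*Proof.* We use the Gilbert–Varshamov argument. Draw a uniform $(N/4)\times2N$ matrix over $\mathbb F_2$.

By Hoeffding's inequality, the probability that some nontrivial combination of rows has fewer than $N/8$ ones in its first half is at most
$$2^{N/4}e^{-9N/32}\le e^{-0.1N}.$$
The probability that some nonempty set of at most $N/50$ columns sums to zero is at most
$$(100e)^{N/50}\,2^{-N/4}\le e^{-0.06N}.$$
For $N\ge200$ these probabilities sum to less than one. Take the row space of a matrix that avoids both events, and write its elements as sign vectors. ∎

### E.2 Main Proof

**The logits.** Draw $(\varsigma,\beta)$ uniformly from $\mathcal C$. Set $\theta_i=\varsigma_i\vartheta$, where $\vartheta=\arctan(1/N)$. Order the logits as $z=(a,b)\in\mathbb R^N\times\mathbb R^N$. By (2),
$$a=\frac{B\sin\vartheta}{\sqrt N}\,\varsigma,\qquad b=\frac{B\cos\vartheta}{\sqrt{N\kappa}}\,\beta,\qquad\|b\|\le\frac B{\sqrt\kappa}.$$
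Let $\mathcal Z$ be the set of these logit vectors. Since $\sin^2\vartheta\ge1/(2N^2)$, any two of them are at squared distance at least
$$\frac N8\cdot\frac{4B^2\sin^2\vartheta}{N}\ge\frac{B^2}{4N^2}.$$
The open balls of radius $\tau=B/(4N)$ about the points of $\mathcal Z$ are therefore disjoint.

**The link.** Let $\varphi(s)=(1-s)_+^4$, and define
$$\psi(z)=\frac23\Big[\frac12\|z\|^2-\sum_{z'=(a,b)\in\mathcal Z}\big\langle(0,b),\,z-z'\big\rangle\;\varphi\Big(\frac{\|z-z'\|^2}{\tau^2}\Big)\Big].$$
For a unit vector $e$, the function $x\mapsto\langle e,x\rangle\varphi(\|x\|^2)$ is $C^3$ and vanishes outside the unit ball. Along any unit-speed line, inside that ball, it is a polynomial of degree at most nine with bounded coefficients. Its second and third derivatives thus have operator norm at most a constant $C_0$ that does not depend on the dimension.

Rescaling, and using the disjointness of the balls, we find
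$$\Big\|\tfrac32\nabla^2\psi-I\Big\|\le\frac{C_0B}{\sqrt\kappa\,\tau}=\frac{4C_0N}{\sqrt\kappa},\qquad\|\nabla^3\psi\|\le\frac{C_0B}{\sqrt\kappa\,\tau^2}=\frac{16C_0N^2}{\nu}\,Q .$$
If $c_0$ is small enough, the first bound is at most $1/2$ and the second is at most $Q$. So Assumption 2 holds with $\alpha=1/3$. At each point of $\mathcal Z$,
$$\nabla\psi(a,b)=\tfrac23(a,0).$$

**The labels.** Given any logit vector $z$, put $g=\nabla\psi(z)$. If $g=0$, let $y=0$. Otherwise, draw an index $\iota$ with probability $|g_\iota|/\|g\|_1$. Let $y$ have the single nonzero entry $y_\iota=\|g\|_1\operatorname{sign}(g_\iota)$. This kernel is common to all clients and has mean $g$. So Assumption 1 holds.

On $\mathcal Z$, the index $\iota$ is uniform on the first $N$ coordinates and independent of $(\varsigma,\beta)$. The label is a function of $(\iota,\varsigma_\iota)$.

Fix $\iota$, a set $\mathcal S$ of at most $2T-2$ slots, and $i\notin\mathcal S$. The variables $\beta_i$, $\varsigma_\iota$ and $(\varsigma_s,\beta_s)_{s\in\mathcal S}$ occupy at most $4T-2\le N/50$ coordinates of the code. By Lemma 3, $\beta_i$ is a fair sign independent of the others. Since $\cos\theta_i$ is constant, (3) holds. Lemma 2 finishes the proof. ∎

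## Appendix F. Proof of Corollary 2

One round of FedAvg, with server step one, is a contraction with factor $q=(1-\eta\alpha\mu)^H$. It moves $w^*$ by a distance $\eta H\rho$. The hypotheses give $q^T\le1/e$ and $1-q\ge\eta H\alpha\mu/2$. By Theorem 3,
$$\frac D{\sqrt2}\le\|w^{(T)}-w^*\|\le q^TD+\frac{\eta H\rho}{1-q}\le\frac De+\frac{2\rho}{\alpha\mu}.$$
The claim follows because $1/\sqrt2-1/e>1/3$. ∎

## Appendix G. Proofs of the Extensions

### G.1 Finitely Many Clients

Now let $\mathbb E_c$ be the average over the $M$ sampled clients. Inequalities (6) and (7) hold for every realization of the sample. A stage with valid radius $R$ therefore ends with error at most
$$\frac R8+\frac{2QR}{\alpha^2\sqrt\mu}\|\nabla F(w^*)\|+\|Z(w^*)\|+\sup_{\|w-w^*\|\le2R}\|Z(w)-Z(w^*)\|.\tag{8}$$
Independence and (4) give
$$\mathbb E\|\nabla F(w^*)\|\le\sigma\sqrt{L/M},\qquad\mathbb E\|Z(w^*)\|\le\frac{\sigma}{\alpha\sqrt{\mu M}}.$$

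The identity $A^{-1}-A'^{-1}=A^{-1}(A'-A)A'^{-1}$, together with (4), shows that $w\mapsto A_c(w)^{-1}X_c^\top\xi_c$ is Lipschitz with constant $Q\sqrt\kappa\,\|\xi_c\|/\alpha^2$.

We use the following bound [18, Example 19.7 and Corollary 19.35]. Suppose that mean-zero random variables are indexed by a subset of the unit ball of $\mathbb R^k$, vanish at the origin, and are $\ell$-Lipschitz in the index. Then the expected supremum of the average of $M$ independent copies is $O(\sqrt{k\,\mathbb E\ell^2/M})$.

Apply this to $\langle e,Z(w)-Z(w^*)\rangle$ with $\|e\|\le1$, indexed by the rescaled pair $(e,(w-w^*)/(2R))$. The last term of (8) then has mean $O(RQ\sigma\sqrt{\kappa d/M})$.

Take $C_\alpha$ large. By Markov's inequality and a union bound over the radii $R=2^{-s}D$ with $0\le s<S$, each random term of (8) is at most $R/8$ at all these radii, with probability at least $1-\delta$. On this event every stage halves a valid radius. The stage lengths sum to $O(\sqrt\nu+S)$. ∎

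### G.2 Finitely Many Local Steps

At $\tilde w$, the client now sends $P_c\nabla F_c(\tilde w)$, where $A_c=A_c(\tilde w)$ and
$$P_c=\frac1L\sum_{j<H}(I-A_c/L)^j.$$
We have $I-P_cA_c=(I-A_c/L)^H$ and $\|P_cX_c^\top\|^2\le\|P_cA_cP_c\|/\alpha\le H/(\alpha L)$. The noise again averages to zero, and $\|\tilde w-w^*\|\le R$ by Appendix D.1. By (5) and (7), the new error is at most
$$(1-\lambda)R+\frac{2Q\sqrt{HL}\,R^2}{\alpha^{3/2}K^2}.$$
Choose the least positive integer $K$ with $K^2\ge4Q\sqrt{HL}\,R/(\alpha^{3/2}\lambda)$. The radius then shrinks by the factor $1-\lambda/2$.

There are $O(\lambda^{-1}\log(D/\epsilon))$ stages, and the square roots of their radii sum to at most $4\sqrt D/\lambda$. This gives the stated count. Under Assumption 3, $H=\lceil\kappa/\alpha\rceil$ permits $\lambda=1-1/e$. ∎

### G.3 Arbitrary Server Optimizers

Here clients may use $X_cq$ for every vector $q$ broadcast so far. Choose an even $d\in\{2N+KT+1,\,2N+KT+2\}$. Embed the construction by an isometry $U:\mathbb R^{2N}\to\mathbb R^d$.

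Append to each design the rows $\sqrt\mu\,O$, where the rows of $O$ form an independent, uniformly random orthonormal basis of $\operatorname{range}(U)^\perp$. These rows have zero logits. In Theorem 3, extend $\psi$ by $\frac13\|\cdot\|^2$ on the new coordinates. The assumptions still hold, and the new labels are independent of everything else.

We choose $U$ gradually. After the broadcasts of round $t+1$, fix the images of the new layers of $W_{t+1}$. Take them orthogonal to the earlier layers and to all broadcasts so far. After the output, fix the remaining layers in the same way, orthogonal to the output as well. There are enough dimensions to do this.

It remains to check that the replies in round $t+1$ do not depend on later choices. Every broadcast $q$ so far satisfies $U^\top q\in W_t$. Both $U^\top q$ and $q^\perp=q-UU^\top q$ are therefore already determined. The joint law of the vectors $Oq=Oq^\perp$ depends only on the Gram matrix of the $q^\perp$. So the law of a client's view is determined, and with it every averaged scalar.

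For the original rows, the vectors $Oq$ and the new labels act as independent randomness. By the proof of Lemma 2, these rows contribute $U$ times a determined element of $W_{t+1}$.

The contribution of the appended rows is invariant under all orthogonal maps of $\operatorname{range}(U)^\perp$ that fix the vectors $q^\perp$. It therefore lies in their span. Its inner products with them are determined by the law of the view.

All replies are thus consistent with the final $U$. The output is orthogonal to $U(W_T^\perp)$, so its error is at least $D/\sqrt2$. ∎
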